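# Accuracy Limits of Practical Complete Tracking Under Bounded Angular Acceleration with Application to Multirotor UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how accurately a mass driven by a gimbaled unidirectional actuator can track when the gimbal's angular acceleration is at most $M$. The references have bounded acceleration and jerk at most $J$, and they may pass through free fall. With no upper limit on thrust, arbitrarily small ultimate bounds on the position and velocity error are achievable if and only if the spatial dimension is even. In three dimensions, with a positive minimum thrust and no maximum, the optimal bound is $(1+o(1))J/M$ as $M\to\infty$. With a maximum specific thrust $U_2$, the optimal bound on position alone is at least $(1-o(1))J^2/(U_2M^2)$. When the thrust range is wide enough, this is attained up to a factor that tends to one as $U_2$ grows. The lower bounds hold even with full preview. The three-dimensional upper bounds come from a causal controller that rolls the vehicle at a constant rate and steers with throttle and yaw. The three-dimensional results carry over to torque-limited multirotors whose inertia is symmetric about the thrust axis.

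**Index Terms**—Aerospace control, averaging, input constraints, nonlinear control systems, performance limitations, quadrotors, underactuated vehicles.

## I. Introduction

The question studied here arises in the control of multirotor unmanned aerial vehicles (UAVs) near free fall. Standard controllers point the vehicle along a desired thrust vector [3], [4]. When that vector crosses zero, they call for an instantaneous reversal of attitude. Willebeek-LeMair and Woolsey showed that exact tracking of all smooth references is therefore impossible, and that *practical complete tracking* (PCT) is possible. They treated the planar pivot in [2] and the spatial gimbal in [1].

The closest earlier result is that of [1]. Given an input-to-state stabilizing outer-loop law, it provides any ultimate bound $\Delta>\gamma(\bar{\rm g}U_1)$. Here $U_1$ is the minimum thrust, $\gamma$ is the outer-loop gain, and $\bar{\rm g}$ bounds the actuation matrix. The angular acceleration is unconstrained, and [1] reports that behavior near free fall deteriorates as the thrust tolerance shrinks. This leaves open how much angular acceleration a given accuracy requires. We address that question for the multirotor outer loop, a double integrator, and for references with bounded acceleration and jerk; see Table I.

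**Table I. Optimal ultimate bounds for angular acceleration at most $M$, reference specific thrust at most $A$, jerk at most $J$, and specific thrust in $[U_1,U_2]$. Asymptotics are as $M\to\infty$.**

| Dimension | Thrust limits | Error | Optimal bound |
|---|---|---|---|
| $n$ even | $U_2\ge U_1+3nA$ | Position and velocity | $0$ |
| $n\ge3$ odd | Any | Position and velocity | At least $\min\{J/M,A/\sqrt M\}/(1300n^3)$ |
| $3$ | $U_1>0$, $U_2=\infty$ | Position and velocity | $(1+o(1))J/M$ |
| $3$ | $U_2=\infty$ | Position | $0$ |
| $3$ | $U_1+9A<U_2<\infty$ | Position | Between $\frac{(1-o(1))J^2}{U_2M^2}$ and $\frac{(1+o(1))J^2}{(U_2-9A)M^2}$ |

A rough calculation suggests the value $J/M$. Suppose the vehicle spins at a high rate $W$ with mean specific thrust $U$, and that its yaw rate (its rate about the thrust axis) is $s$. The velocity then has a ripple of radius about $U/W$, and the mean acceleration along the spin axis is about $Us/W$. That acceleration is the ripple times the yaw rate, so changing it at rate $J$ takes a ripple of $J/M$. The work in the lower bounds is to exclude every other strategy, including flips, thrust pulses, and motions of the spin axis.

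The paper makes four contributions. First, we prove an error floor in every odd dimension that persists under unlimited thrust. No such floor exists in even dimensions, which separates the pivot of [2] from the gimbal of [1]. Second, in three dimensions with unlimited thrust, we attain every bound above $J/M$, whatever the minimum thrust. Third, we prove that this constant is asymptotically optimal when the minimum thrust is positive, even if the roll and pitch limits are raised by any fixed factor. Fourth, we prove nearly matching bounds of order $M^{-2}$ for position under a sufficiently wide, finite thrust range. We know of no earlier bounds on this optimal error.

Several ingredients have precedents. Koch [6, Prop. 9.1] uses the fixed axis of an odd-dimensional rotation as an obstruction in a search problem, for a constant generator. Lemma 1 below is a quantitative counterpart for time-varying generators and arbitrary nonnegative thrust. Ali, Gabellieri, and Franchi [5] obtain an obstruction to exact thrust reversal from bounded motor torque, for bidirectional propellers. Accepting a small attitude-dependent offset in order to gain a control direction is the idea of [7], [8]. Spinning multirotors appear in [9], once-per-revolution modulation in [10], and our correctors are those of classical averaging [11]. The integration by parts in Lemma 5 follows Chakerian's proof of Fáry's inequality for curves [12].

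Section II sets up the problem and proves the floor. Section III constructs the controllers, and Section IV proves the sharp lower bounds. Section V treats multirotors, and Section VI concludes.

Throughout, $\mathbf e_i$ is the $i$th coordinate vector, $I$ is the identity, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For $a\in\mathbb R^3$, $\hat a$ is the matrix of $b\mapsto a\times b$.

## II. Problem Formulation

For $n\ge2$, the vehicle is modeled by

$$
\dot x=v,\qquad \dot v=g\mathbf e_n+\lambda u_1,\qquad \dot R=R\Omega,\qquad \dot\Omega=u_2, \tag{1}
$$

where $x,v\in\mathbb R^n$, $R\in SO(n)$, $\lambda=R\mathbf e_n$ is the thrust direction, and $\Omega,u_2$ are skew-symmetric matrices. For $n=3$ we write $\Omega=\hat\omega$ and regard $u_2=\dot\omega$ as a vector, which preserves norms. Then (1) is the multirotor model of [1, Sec. IV] with unit mass. For $n=2$ the actuator is the pivot of [2].

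Inputs are *admissible* if they are piecewise continuous and satisfy

$$
U_1\le u_1(t)\le U_2,\qquad \|u_2(t)\|\le M, \tag{2}
$$

where $0\le U_1<U_2\le\infty$ and $M>0$.

For $A,J>0$, let $X^\star_{A,J}$ be the set of smooth $x^\star:\mathbb R_{\ge0}\to\mathbb R^n$ whose desired thrust $a^\star=\ddot x^\star-g\mathbf e_n$ satisfies

$$
\|a^\star(t)\|\le A,\qquad \|\dot a^\star(t)\|\le J. \tag{3}
$$

Nothing keeps $a^\star$ away from zero, so the class contains dives and ballistic arcs. The position error $e=x-x^\star$ obeys

$$
\ddot e=\lambda u_1-a^\star. \tag{4}
$$

**Definition 1.** A *controller* is a causal dynamic feedback that produces admissible inputs from the state and the current values of $x^\star,\dot x^\star,a^\star,\dot a^\star$. Let $\Delta^\star$ be the infimum of all $\Delta$ for which some controller ensures

$$
\limsup_{t\to\infty}\|(e(t),\dot e(t))\|\le\Delta
$$

for every $x^\star\in X^\star_{A,J}$ and every initial state. Define $\Delta_x^\star$ in the same way, with $\|e\|$ in place of $\|(e,\dot e)\|$.

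Thus $\Delta^\star$ is the optimal bound for $X^\star_{A,J}$-complete practical tracking in the sense of [1, Def. 1].

The basic obstruction is that, in odd dimensions, the thrust impulse over a short interval is nearly monotone in some direction. The proof is in Appendix B.

**Lemma 1.** Let $n$ be odd and let $m=MT^2\le1/8$. Along an admissible trajectory, let $p$ satisfy $\dot p=\lambda u_1$ and $\|p\|\le B$ on an interval of length $T$. Then there is a unit vector $k$ such that

$$
k^{\mathsf T}\big(p(t_1)-p(t_2)\big)\le5mB
$$

for all $t_1\le t_2$ in that interval.

The estimate involves neither the thrust limits nor the angular velocity. It yields the following floor.

**Theorem 1.** Let $n\ge3$ be odd. There is an $x^\star\in X^\star_{A,J}$ for which every admissible trajectory satisfies

$$
\limsup_{t\to\infty}\|\dot e(t)\|\ge\frac1{1300\,n^3}\min\Big\{\frac JM,\frac A{\sqrt M}\Big\}. \tag{5}
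$$

*Proof.* Set $m=1/(8\sqrt n)$, $T=\sqrt{m/M}$, $\varpi=2\pi/T$, and $J_0=\min\{J,A\sqrt M\}$. Define

$$
p^\star(t)=c\sum_{j=1}^n\cos(j\varpi t)\,\mathbf e_j,\qquad c=\frac{J_0}{n^{5/2}\varpi^2}=\frac{J_0}{32\pi^2n^3M},
$$

and take $a^\star=\dot p^\star$. Then $\|\dot a^\star\|\le J_0$ and $\|a^\star\|\le J_0/(n\varpi)\le A$, so (3) holds.

Suppose that $\|\dot e\|\le c/4$ on some period $[iT,(i+1)T]$. By (4), Lemma 1 applies to $p=p^\star+\dot e$ with $B=c(\sqrt n+1/4)$. Let $k$ be the resulting vector.

Over the period, $k^{\mathsf T}p^\star$ has mean zero and variance $c^2/2$. Its maximum and minimum therefore differ by at least $\sqrt2\,c$. It is symmetric about the midpoint, so it attains its maximum in the first half and its minimum in the second. Lemma 1 gives

$$
(\sqrt2-\tfrac12)c\le5mB\le\tfrac{25}{32}c,
$$

which is false. Hence $\|\dot e\|$ exceeds $c/4$ in every period. Since $128\pi^2<1300$, (5) follows. ∎

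**Remark 1.** All lower bounds in this paper hold for every admissible input history and every initial state. They therefore also cover discontinuous and hybrid controllers, and inputs planned with knowledge of the entire reference.

## III. Controller Design

The controller has an inner and an outer loop. During an initial interval $[0,t_0]$, it holds $u_1$ at an admissible value and applies a constant $u_2$ of norm $M$ to reach a prescribed body angular velocity. That angular velocity is proportional to a large parameter $W$. From then on, the outer loop generates a $C^1$ thrust command $b$ with $b(t_0)=0$.

In [1], the inner loop drives $\lambda u_1$ to a ball around the command. Here it reproduces the command only on average. Specifically, the inner loop supplies *correctors* $V$ and $P$, which are smooth functions of the gimbal state and of $b$, such that

$$
\dot V=W(\lambda u_1-b)+r_V,\qquad \dot P=WV+r_P,\qquad \|r_V\|,\|r_P\|\le K\|\dot b\|. \tag{6}
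$$

The constant $K\ge1$ is independent of $W$. The quantities $V/W$ and $P/W^2$ will be the velocity and position ripples.

### A. Inner-loop Design

#### 1) Rolling and Yawing in Three Dimensions

Let $n=3$, fix a mean thrust $U>0$, and spin up to $\omega(t_0)=W\mathbf e_1$. Define

$$
\mu=R\mathbf e_1,\quad \nu=R\mathbf e_2,\quad \sigma=\omega_3/W,\quad z=\mu+\sigma\lambda,\quad y=\lambda-\sigma\mu,\quad N=1+\sigma^2.
$$

The vectors $z,y,\nu$ are mutually orthogonal, and $\|z\|^2=\|y\|^2=N$. Prescribe

$$
u_1=U+2y^{\mathsf T}b,\qquad u_2=W\,\frac{z^{\mathsf T}\dot b}{U-\lambda^{\mathsf T}b}\,\mathbf e_3. \tag{7}
$$

After spin-up, all angular acceleration is about the thrust axis.

**Lemma 2.** Let $0<\chi\le1/4$. As long as $\|b\|\le\chi U$, the law (7) satisfies

$$
|u_1-U|\le2.1\|b\|,\qquad \|u_2\|\le\frac{W\|\dot b\|}{(1-\chi)^2U}.
$$

It has correctors that satisfy (6) with an absolute constant $K$, and $\|V\|,\|P\|\le U/(1-\chi)^2$.

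*Proof.* Under (7), $\omega=W(\mathbf e_1+\sigma\mathbf e_3)$. Hence $\dot\mu=W\sigma\nu$, $\dot\lambda=-W\nu$, and

$$
\dot z=\dot\sigma\lambda,\qquad \dot\nu=Wy,\qquad \dot y=-WN\nu-\dot\sigma\mu. \tag{8}
$$

By (7) and (8),

$$
\tfrac{d}{dt}\big(U\sigma-z^{\mathsf T}b\big)=\dot\sigma(U-\lambda^{\mathsf T}b)-z^{\mathsf T}\dot b=0.
$$

Both $\sigma$ and $b$ vanish at $t_0$, so $z^{\mathsf T}b=U\sigma$ throughout. It follows that $|\sigma|\le\chi\sqrt N$, and therefore

$$
\sqrt N\le(1-\chi^2)^{-1/2}\le\min\{1.05,(1-\chi)^{-1}\}.
$$

Substitution in (7) gives the two input bounds.

Write $b_y=y^{\mathsf T}b$ and $b_\nu=\nu^{\mathsf T}b$. Since $\lambda=(\sigma z+y)/N$ and $b=(U\sigma z+b_yy)/N+b_\nu\nu$,

$$
\lambda u_1-b=\frac{Uy+2\sigma b_yz+b_yy}{N}-b_\nu\nu. \tag{9}
$$

Define

$$
V=\frac{U\nu+2\sigma b_\nu z}{N}+\frac{b_\nu y+b_y\nu}{2N},\qquad
P=-\frac{Uy+2\sigma b_yz}{N^2}+\frac{b_\nu\nu}{2N}. \tag{10}
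$$

Let $D$ denote differentiation along $\dot R=R\hat\omega/W$ with $\sigma$ and $b$ frozen. By (8),

$$
Dz=0,\qquad D\nu=y,\qquad Dy=-N\nu,\qquad Db_\nu=b_y,\qquad Db_y=-Nb_\nu.
$$

Applying these rules to (10) shows that $DP=V$ and that $DV$ is the right side of (9). Thus the identities in (6) hold with $r_V=(\partial_\sigma V)\dot\sigma+(\partial_bV)\dot b$, and likewise for $r_P$.

The functions $V/U$ and $P/U$ are fixed smooth functions of $(R,\sigma,b/U)$, which ranges over a fixed compact set. Also, $|\dot\sigma|\le2\|\dot b\|/U$. This gives an absolute constant $K$.

Finally, (10) and $|\sigma|\le\chi\sqrt N$ bound both $\|V\|$ and $\|P\|$ by $U(1+\chi+2\chi^2)\le U/(1-\chi)^2$. ∎

#### 2) Spinning Freely in Even Dimensions

Let $n$ be even. Choose an orthonormal basis $f_1,\dots,f_n$ with $\mathbf e_n=\sqrt{2/n}\sum_{j=1}^{n/2}f_{2j-1}$. Define $\Omega_0$ by $\Omega_0f_{2j-1}=jf_{2j}$ and $\Omega_0f_{2j}=-jf_{2j-1}$. Spin up to $\Omega(t_0)=W\Omega_0$ and prescribe

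$$
u_1=U+n\lambda^{\mathsf T}b,\qquad u_2=0. \tag{11}
$$

**Lemma 3.** The law (11) has correctors $V(R,b)$ and $P(R,b)$ that satisfy (6). They are affine in $b$ and independent of $W$.

*Proof.* Along the orbit $\phi\mapsto R\exp(\phi\Omega_0)$, the thrust direction is

$$
\sqrt{2/n}\;R\sum_{j=1}^{n/2}\big(\cos(j\phi)f_{2j-1}+\sin(j\phi)f_{2j}\big).
$$

Over one period, $\lambda$ has mean zero and $\lambda\lambda^{\mathsf T}$ has mean $I/n$. For fixed $b$, the function $\lambda u_1-b=U\lambda+(n\lambda\lambda^{\mathsf T}-I)b$ is therefore a trigonometric polynomial in $\phi$ with mean zero.

Let $V(R,b)$ and $P(R,b)$ be the values at $\phi=0$ of its first and second mean-zero antiderivatives. They are smooth in $R$ and affine in $b$. Mean-zero antidifferentiation commutes with shifts of $\phi$, so their derivatives along the orbit are $\lambda u_1-b$ and $V$. Hence (6) holds with $r_V=(\partial_bV)\dot b$ and $r_P=(\partial_bP)\dot b$. ∎

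### B. Long-term Behavior of the Composite System

Fix $\eta\in(0,1/3]$. As suggested in [1, Sec. IV], we absorb the initial error in a reference model $x^\circ$. Write $a^\circ=\ddot x^\circ-g\mathbf e_n$. Appendix A constructs $x^\circ$ causally so that it equals $x^\star$ after a finite time and

$$
\begin{gathered}
x^\circ=x-P/W^2,\quad \dot x^\circ=v-V/W,\quad a^\circ=0\quad\text{at }t=t_0,\\
\|a^\circ\|\le(1+\eta/2)A,\quad \|\dot a^\circ\|\le(1+\eta/2)J\quad\text{for }t\ge t_0.
\end{gathered} \tag{12}
$$

Let

$$
H=\begin{bmatrix}0&I&0\\0&0&I\\-I&-3I&-3I\end{bmatrix},\qquad C_0=\int_0^\infty\|\exp(Ht)\|\,dt,\qquad \theta=\frac{\eta}{80C_0K}.
$$

Every eigenvalue of $H$ is $-1$, so $1\le C_0<\infty$. With $\beta=\theta W$, define

$$
X_1=\beta^3\Big(x-x^\circ-\frac P{W^2}\Big),\qquad X_2=\beta^2\Big(v-\dot x^\circ-\frac VW\Big),\qquad X_3=\beta(b-a^\circ).
$$

The outer-loop law is

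$$
\dot b=\dot a^\circ-X_1-3X_2-3X_3. \tag{13}
$$

**Lemma 4.** Let $W\ge J/(\theta A)$. Connect (13) either to (7) with $(1+\eta)A\le U/4$, or to (11). Then the solution exists for all time, and $\|b\|\le(1+\eta)A$ and $\|\dot b\|\le(1+\eta)J$. After a finite time,

$$
\Big\|\dot e-\frac VW\Big\|\le\frac J{(\theta W)^2},\qquad \Big\|e-\frac P{W^2}\Big\|\le\frac J{(\theta W)^3}. \tag{14}
$$

*Proof.* Take any interval $[t_0,t]$ on which the solution exists and $\|b\|\le(1+\eta)A$. On this interval, (6), (12), and (13) give

$$
\dot X=\beta(HX-r),\qquad r=(\theta^2r_P,\ \theta r_V,\ 0),\qquad X(t_0)=0,
$$

where $X=(X_1,X_2,X_3)$. Let $\bar X$ be the maximum of $\|X\|$ on the interval. We have $\|r\|\le2\theta K\|\dot b\|$ and $\|\dot b\|\le\|\dot a^\circ\|+5\bar X$. Variation of constants yields

$$
\bar X\le2C_0\theta K(2J+5\bar X)=\frac\eta{40}(2J+5\bar X),
$$

so $\bar X\le\eta J/10$. Consequently, $\|\dot b\|\le(1+\eta)J$ and

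$$
\|b\|\le(1+\eta/2)A+\frac{\eta J}{10\theta W}\le(1+0.6\eta)A.
$$

Thus $\|b\|$ never reaches $(1+\eta)A$. The inputs are bounded, so the solution is global. Once $x^\circ=x^\star$, the bound $\|X\|\le J$ gives (14). ∎

**Theorem 2.** The optimal bounds satisfy the following.

1. If $n$ is even and $U_2\ge U_1+3nA$, then $\Delta^\star=0$ for every $M>0$.
2. If $n=3$ and $U_2=\infty$, then $\Delta^\star\le J/M$ and $\Delta_x^\star=0$ for every $M>0$.
3. If $n=3$ and $U_1+9A<U_2<\infty$, then $\limsup_{M\to\infty}M^2\Delta_x^\star\le J^2/(U_2-9A)$.

*Proof.* For the first claim, use (11) with $\eta=1/3$ and $U=U_1+3nA/2$. Then $|u_1-U|\le4nA/3$, so the inputs are admissible. The correctors are bounded independently of $W$. By (14), the ultimate bound tends to zero as $W\to\infty$.

For $n=3$, use (7) with $U>6A$ and

$$
\chi=\frac{(1+\eta)A}{U}<\frac14,\qquad W=\frac{(1-\chi)^2UM}{(1+\eta)J}. \tag{15}
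$$

Suppose that $W\ge J/(\theta A)$. Lemmas 2 and 4 give $\|u_2\|\le M$, $|u_1-U|\le3A$, and

$$
\begin{aligned}
\limsup_{t\to\infty}\|\dot e\|&\le\frac{1+\eta}{(1-\chi)^4}\,\frac JM+\frac J{(\theta W)^2},\\
\limsup_{t\to\infty}\|e\|&\le\frac{(1+\eta)^2}{(1-\chi)^6}\,\frac{J^2}{UM^2}+\frac J{(\theta W)^3}.
\end{aligned} \tag{16}
$$

Here $\theta$ depends only on $\eta$.

For the second claim, let $U\to\infty$. Then $\chi\to0$, $W\to\infty$, and eventually $u_1\ge U_1$. Letting $\eta\to0$ afterward proves the claim.

For the third claim, take $U=U_2-3A$, so that $u_1\in[U_1,U_2]$. The rate $W$ is proportional to $M$, so the last term in (16) is $O(M^{-3})$. Let $M\to\infty$ and then $\eta\to0$. The claim follows from $(1-A/U)^6U\ge U-6A=U_2-9A$. ∎

Theorems 1 and 2 together give a dichotomy.

**Corollary 1.** Let $n\ge2$ and $U_2=\infty$. For all $A,J,M>0$ and $U_1\ge0$, the optimal bound $\Delta^\star$ is zero if and only if $n$ is even.

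## IV. Optimality of the Design

In this section $n=3$. We relax the bound on $u_2$ to

$$
|\mathbf e_3^{\mathsf T}u_2|\le M,\qquad \|u_2\|\le LM, \tag{17}
$$

where $L\ge1$ is any fixed number. Let $w=R\omega$ be the inertial angular velocity and let $s=w^{\mathsf T}\lambda=\omega_3$ be the yaw rate. Then $\dot\lambda=w\times\lambda$, $\dot w=Ru_2$, and $\dot s=\mathbf e_3^{\mathsf T}u_2$.

### A. Constructing the Reference

The difficult maneuver is a dive along the spin axis. Because the controller chooses that axis, the reference dives in many directions in turn.

Fix $\kappa\in(0,1)$ and let $\bar\kappa=(1+\kappa)/2$. Choose unit vectors $k_1,\dots,k_\ell$ such that every unit vector $k$ has $k^{\mathsf T}k_i\ge\bar\kappa$ for some $i$. Choose a smooth function $\psi$, supported in $(-3,3)$, with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$, and $|\dot\psi|\le1$. Let $\alpha$ be the $6\ell$-periodic function given on $[0,6\ell]$ by

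$$
\alpha(t)=\sum_{i=1}^{\ell}\psi(t-6i+3)\,k_i.
$$

For $0<T\le A/(2J)$, the thrust history $a^\star(t)=JT\alpha(t/T)$ satisfies (3).

Measure time in units of $T$ and length in units of $JT^3$. Keep the symbols $e,w,s$ for the scaled variables, and put $u=u_1/(JT)$ and $m=MT^2$. Then

$$
\ddot e=\lambda u-\alpha,\qquad \dot\lambda=w\times\lambda,\qquad \|\dot w\|\le Lm,\qquad |\dot s|\le m,\qquad u\ge0. \tag{18}
$$

We consider sequences of solutions of (18), each restricted to one period of $\alpha$. The value of $m$ may vary along the sequence. The symbols $O$ and $o$ refer to the sequence, with $\alpha$ and $L$ fixed. On the period, let

$$
\epsilon=\max\|\dot e\|,\qquad \delta=\max\|e\|.
$$

Write the value of $w$ at the start of the period as $Wk$, with $W\ge0$ and $\|k\|=1$. Select $i$ with $c:=k^{\mathsf T}k_i\ge\bar\kappa$, and shift time so that the $i$th dive is centered at zero. With $\tilde w=w-Wk$,

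$$
k^{\mathsf T}\alpha(t)=ct,\qquad \|\tilde w(t)\|+\|\dot{\tilde w}(t)\|=O(m)\qquad\text{for }|t|\le1. \tag{19}
$$

Finally, fix a smooth probability density $\varphi_+$ supported in $(1/2,1)$, and let $\varphi_-(t)=\varphi_+(-t)$. Define the mean thrusts on the two sides of the dive by

$$
F_\pm=\int\varphi_\pm u\,dt,\qquad F=\max\{F_+,F_-\}.
$$

### B. Bounding the Mean Thrust

The first lemma shows that accurate tracking limits the mean thrust.

**Lemma 5.** The mean thrust satisfies

$$
F\le2+\epsilon\big(W+O(1+m)\big),\qquad F\le2+\delta\big(W+O(1+m)\big)^2. \tag{20}
$$

*Proof.* By (18), $u=\lambda^{\mathsf T}\alpha+\lambda^{\mathsf T}\ddot e$, and $\|\alpha\|\le2$. Integrating by parts once and twice gives

$$
\int\varphi_\pm\lambda^{\mathsf T}\ddot e\,dt=-\int\dot e^{\mathsf T}\frac d{dt}(\varphi_\pm\lambda)\,dt=\int e^{\mathsf T}\frac{d^2}{dt^2}(\varphi_\pm\lambda)\,dt.
$$

The two bounds follow from $\|\dot\lambda\|\le\|w\|$, $\|\ddot\lambda\|\le\|w\|^2+Lm$, and $\|w\|\le W+O(m)$. ∎

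The second lemma shows that a rapidly spinning vehicle needs a large mean thrust to follow the dive.

**Lemma 6.** Suppose that $W/(1+m)\to\infty$, $m\epsilon=O(1)$, and $\min\{\epsilon,\delta\}\to0$. Then

$$
mF\ge(\bar\kappa-o(1))W.
$$

*Proof.* Taking the inner product of the first equation in (18) with $w$ gives

$$
us=Wk^{\mathsf T}\alpha+Wk^{\mathsf T}\ddot e+\tilde w^{\mathsf T}\alpha+\tilde w^{\mathsf T}\ddot e.
$$

Multiply by the smooth, compactly supported function $\varphi_\pm(t)/t$ and integrate. By (19), the first term contributes $Wc$ and the third contributes $O(m)$. After one or two integrations by parts, the second contributes $O(W\min\{\epsilon,\delta\})$. After one integration by parts, the fourth contributes $O(m\epsilon)$. Hence

$$
\int\varphi_\pm(t)\,u(t)\,\frac{s(t)}t\,dt=(c+o(1))W. \tag{21}
$$

Both integrals are eventually positive. Since $u\ge0$, the yaw rate is positive somewhere in $(1/2,1)$ and negative somewhere in $(-1,-1/2)$. It therefore vanishes at some $t_\ast\in(-1,1)$.

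Suppose that $t_\ast\ge0$. On the support of $\varphi_+$ we have $0\le t_\ast<2t$, so

$$
|s(t)|\le m|t-t_\ast|\le mt.
$$

Then (21) gives $mF_+\ge(c+o(1))W$. If $t_\ast<0$, the same argument applies to $F_-$. ∎

### C. Sharp Lower Bounds

**Theorem 3.** Let $n=3$, $U_1>0$, $L\ge1$, and $\kappa\in(0,1)$. There are a reference $x^\star\in X^\star_{A,J}$ and a number $M_0$ such that, for all $M\ge M_0$, every trajectory with $u_1\ge U_1$ and (17) satisfies

$$
\limsup_{t\to\infty}\|\dot e(t)\|\ge\kappa\,\frac JM.
$$

*Proof.* We claim that there is a $Q$ with the following property: if $m\ge Q$ and $u\ge Q$ on a period of a solution of (18), then $m\epsilon\ge\kappa$.

Otherwise there is a sequence with $m\to\infty$, $F\to\infty$, and $m\epsilon<\kappa$. In particular, $\epsilon\to0$. The first bound in (20) gives $F\le W/m+O(1)$, so $W/m\to\infty$. Lemma 6 now applies, and together with (20) it gives

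$$
(\bar\kappa-o(1))W\le mF\le2m+\kappa\big(W+O(1+m)\big)=(\kappa+o(1))W.
$$

This contradicts $\bar\kappa>\kappa$ and proves the claim.

Take $T=\min\{A/(2J),U_1/(QJ)\}$ and $M_0=Q/T^2$. For $M\ge M_0$, the unscaled velocity error reaches $JT^2\kappa/m=\kappa J/M$ in every period. ∎

In Theorem 3, the minimum thrust forces the vehicle to spin. For the position bound, the required accuracy forces the spin by itself, so $U_1=0$ is allowed.

**Theorem 4.** Let $n=3$, $U_2<\infty$, $L\ge1$, and $\kappa\in(0,1)$. For every sufficiently large $M$, there is an $x^\star\in X^\star_{A,J}$, depending on $M$, for which every trajectory with $0\le u_1\le U_2$ and (17) satisfies

$$
\limsup_{t\to\infty}\|e(t)\|\ge\kappa^2\,\frac{J^2}{U_2M^2}.
$$

*Proof.* Take $T=M^{-3/5}$ and let $\bar u=U_2/(JT)$. As $M\to\infty$, we have $T\to0$, $m=M^{-1/5}\to0$, and $m^2\bar u\to\infty$.

Suppose that the claim fails along a sequence $M\to\infty$. In scaled variables, each offending trajectory eventually satisfies

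$$
\|e\|\le\delta_0:=\frac{\kappa^2}{m^2\bar u},
$$

and $\delta_0\to0$. Since $\|\ddot e\|\le\bar u+2$, Taylor's formula gives $\|\dot e\|\le2\delta_0/h+h(\bar u+2)/2$ for every $h>0$. Minimizing over $h$ gives Landau's bound $\|\dot e\|\le2\sqrt{\delta_0(\bar u+2)}$. On a sufficiently late period, therefore, $\delta\le\delta_0$ and $m\epsilon=O(1)$.

We next show that $W\to\infty$. Suppose that $W$ is bounded along a subsequence. The second bound in (20) gives $F=O(1)$. Also, $\frac d{dt}k^{\mathsf T}\lambda=k^{\mathsf T}(\tilde w\times\lambda)=O(m)$. Using (18) and (19),

$$
k^{\mathsf T}\lambda(0)\,F_\pm=\int\varphi_\pm u\,k^{\mathsf T}\lambda\,dt+O(m)=\pm c\int t\varphi_+\,dt+O(\delta+m).
$$

Here $c\int t\varphi_+\,dt\ge1/4$ and $F_\pm\ge0$. Thus $k^{\mathsf T}\lambda(0)$ is eventually both positive and negative, which is impossible.

Hence $W\to\infty$, and Lemma 6 applies. It gives $F\to\infty$, so the additive constant in (20) is negligible and

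$$
(\bar\kappa-o(1))\frac Wm\le F\le(1+o(1))\,\delta_0W^2. \tag{22}
$$

Combining (22) with $F\le\bar u$ yields

$$
(\bar\kappa-o(1))^2W^2\le m^2F^2\le(1+o(1))\,m^2\bar u\,\delta_0W^2=(\kappa^2+o(1))W^2.
$$

This again contradicts $\bar\kappa>\kappa$. ∎

Letting $\kappa\to1$ and applying Theorem 2 gives the main result.

**Corollary 2.** Let $n=3$, and fix $A,J,U_1,U_2$. If $U_1>0$ and $U_2=\infty$, then

$$
\lim_{M\to\infty}M\Delta^\star=J.
$$

If $U_1\ge0$ and $U_1+9A<U_2<\infty$, then

$$
\frac{J^2}{U_2}\le\liminf_{M\to\infty}M^2\Delta_x^\star\le\limsup_{M\to\infty}M^2\Delta_x^\star\le\frac{J^2}{U_2-9A}.
$$

Both statements remain true when $\|u_2\|\le M$ is relaxed to (17) with any fixed $L$.

**Remark 2.** The fast spin of the controller is unavoidable. The derivation of (22) remains valid with $\delta_0=C/(m^2\bar u)$ for any fixed $C>0$, and (22) then gives $W\ge(\bar\kappa-o(1))m\bar u/C$. In the original units, an ultimate position bound below $CJ^2/(U_2M^2)$ requires an angular speed of at least $(\bar\kappa-o(1))U_2M/(CJ)$ on the reference of Theorem 4. This is the order of the roll rate (15).

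## V. Application to Multirotor UAVs

In [1], a multirotor is put in the form (1) by canceling its gyroscopic torque. A bound on $u_2$ is then different from a bound on the physical torque. For an axisymmetric vehicle, another change of variables avoids the cancellation.

Let the inertia be $\mathbb J=\operatorname{diag}(I_1,I_1,I_3)$, with thrust along the third axis, and let

$$
\dot R=R\hat\omega,\qquad \mathbb J\dot\omega=(\mathbb J\omega)\times\omega+\tau.
$$

**Proposition 1.** For this vehicle with $\|\tau\|\le\bar\tau$, all three-dimensional bounds on $\Delta^\star$ and $\Delta_x^\star$ hold with $M=\bar\tau/I_1$. Corollary 2 also holds under $|\tau_3|\le\bar\tau$ and $\|\tau\|\le L\bar\tau$, for fixed $L\ge1$.

*Proof.* Let $\dot\phi=(I_3/I_1-1)\omega_3$ and $\tilde R=R\exp(\phi\hat{\mathbf e}_3)$. Then $\tilde R\mathbf e_3=\lambda$, and the inertial angular velocity of $\tilde R$ is

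$$
R\omega+\dot\phi\,\lambda=R\mathbb J\omega/I_1.
$$

By Euler's equation, its derivative is $R\tau/I_1$. The body angular velocity $\tilde\omega$ of $\tilde R$ therefore satisfies

$$
\dot{\tilde\omega}=\exp(-\phi\hat{\mathbf e}_3)\,\tau/I_1=:u_2.
$$

Thus $(x,v,\tilde R,\tilde\omega)$ obeys (1). The map $\tau\mapsto I_1u_2$ is invertible, and it preserves both the norm and the third component. ∎

With a positive idle thrust and no thrust ceiling, the optimal ultimate bound for this vehicle is asymptotic to $JI_1/\bar\tau$. The relevant ratio pairs the *transverse* inertia with the *yaw* torque. Multiplying the available roll and pitch torque by a fixed factor does not change it. In [1], rotation about the thrust axis serves a secondary pointing objective. Here it determines the best possible translational accuracy.

These are limits for the ideal rigid-body model. For example, $J=10\ \mathrm{m/s^3}$ and $M=50\ \mathrm{rad/s^2}$ give $J/M=0.2\ \mathrm{m/s}$, while a mean specific thrust $U=100\ \mathrm{m/s^2}$ gives $UM/J=500\ \mathrm{rad/s}$. At such roll rates, rotor dynamics and drag would matter. The role of the controller is to show that the lower bounds cannot be raised beyond the values in Corollary 2.

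## VI. Conclusions

The accuracy of practical complete tracking under an angular acceleration limit was analyzed for a double-integrator outer loop and references with bounded acceleration and jerk. With unlimited thrust, the limit produces a positive error floor exactly in odd dimensions. In three dimensions with a positive minimum thrust, that floor is asymptotic to $J/M$. With a sufficiently wide, finite thrust range, the optimal position error has order $J^2/(U_2M^2)$.

Several cases are not settled. For $n=3$, $U_1=0$, and $U_2=\infty$, Theorems 1 and 2 give the order $J/M$ when $A\ge J/\sqrt M$, but they do not give the constant. For odd $n\ge5$, only a lower bound was proved. For unequal transverse inertias, the results concern angular acceleration and make no claim about physical torque.

## Appendix A. Reference Model

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$, and equal to one on $[1,\infty)$. Initialize $x^\circ$ and $\dot x^\circ$ as in (12). Up to time $t_1=t_0+T_1$, prescribe

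$$
a^\circ(t)=\zeta\Big(\frac{t-t_0}{T_1}\Big)a^\star(t).
$$

Then $\|a^\circ\|\le A$ and $\|\dot a^\circ\|\le J+A\max|\zeta'|/T_1$. The bounds in (12) hold on this interval when $T_1$ is large.

Let $d_0$ and $d_1$ be the values of $x^\circ-x^\star$ and its derivative at $t_1$. For $t\ge t_1$, prescribe

$$
x^\circ(t)=x^\star(t)+\Big(1-\zeta\Big(\frac{t-t_1}{T_2}\Big)\Big)\big(d_0+(t-t_1)d_1\big).
$$

The two pieces join smoothly. The second and third derivatives of the added term tend to zero uniformly as $T_2\to\infty$. A value of $T_2$ for which (12) holds can therefore be selected at time $t_1$ from $d_0$ and $d_1$. The added term vanishes for $t\ge t_1+T_2$.

## Appendix B. Proof of Lemma 1

Take the interval to be $[-T/2,T/2]$. The matrix $S=R\Omega R^{\mathsf T}$ is skew-symmetric, $\dot\lambda=S\lambda$, and $\dot S=Ru_2R^{\mathsf T}$. Hence $\|\dot S\|\le M$.

Let $G_\pm=(I\pm TS)^{-1}$. These matrices commute with $S$, and $G_+^{\mathsf T}=G_-$. The identity $\|(I\pm TS)a\|^2=\|a\|^2+T^2\|Sa\|^2$ gives $\|G_\pm\|\le1$ and $\|TSG_\pm\|\le1$. Define

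$$
\xi=G_-\lambda,\qquad q=G_+\xi,\qquad \rho=\|\xi\|>0,\qquad \bar\rho=\max\rho.
$$

Then $q^{\mathsf T}\lambda=\rho^2$. We bound the integral of the thrust by a multiple of $1/\bar\rho$, and the oscillation of one component of $\lambda$ by a multiple of $\bar\rho$.

Differentiation gives

$$
\dot\xi=S\xi+r,\qquad r=TG_-\dot S\xi,\qquad \dot q=Sq+G_+r-TG_+\dot Sq.
$$

Thus $\|r\|\le MT\rho$ and $\|\dot q\|\le(1+2m)\rho/T$. Since $\xi^{\mathsf T}S\xi=0$, we also have $|\dot\rho|\le MT\rho$, so $\rho\ge\exp(-m)\bar\rho$ on the interval. Integration by parts yields

$$
\exp(-2m)\,\bar\rho^2\int u_1\,dt\le\int q^{\mathsf T}\dot p\,dt=\big[q^{\mathsf T}p\big]_{-T/2}^{T/2}-\int\dot q^{\mathsf T}p\,dt\le(3+2m)\bar\rho B. \tag{23}
$$

Because $n$ is odd, $S(0)$ has a unit null vector $k$, and $\|S(t)k\|\le M|t|$. From $\lambda=\xi-TS\xi$,

$$
k^{\mathsf T}\lambda=k^{\mathsf T}\xi+T(Sk)^{\mathsf T}\xi.
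$$

The second term has magnitude at most $m\bar\rho/2$. The derivative of the first term is $-(Sk)^{\mathsf T}\xi+k^{\mathsf T}r$. Its magnitude is at most $M(|t|+T)\bar\rho$, which integrates to $\tfrac54m\bar\rho$.

The maximum and minimum of $k^{\mathsf T}\lambda$ therefore differ by at most $\tfrac94m\bar\rho$. After replacing $k$ by $-k$ if necessary, $k^{\mathsf T}\lambda\ge-\tfrac98m\bar\rho$ on the whole interval. For $t_1\le t_2$, the condition $u_1\ge0$ and (23) give

$$
k^{\mathsf T}\big(p(t_1)-p(t_2)\big)=-\int_{t_1}^{t_2}u_1\,k^{\mathsf T}\lambda\,dt\le\tfrac98(3+2m)\exp(2m)\,mB.
$$

For $m\le1/8$, the right side is at most $5mB$. ∎
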